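# THE DRIFT CLOCK: A SHARP FREEZING THRESHOLD FOR STALENESS-AWARE STREAMING MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ParetoMem protects earlier context by projecting each write against stored gradients, and it relaxes each constraint in proportion to the distance the memory has since travelled. The constraints also limit that distance. We ask whether this clock keeps running, and we find a phase transition. Consider $P$ memory parameters, $K$ steps of size $\eta$ per chunk, tolerance $\lambda$, and isotropic gradients of norm $G$, each kept until its constraint expires. Put $\theta=\lambda\eta KP^{3/2}/G$. If $\theta<1/\sqrt{2\pi}$, then for all large $P$ the memory almost surely travels a finite distance over the whole infinite stream, and we determine the exponential rate at which its writes vanish. If $\theta>1/\sqrt{2\pi}$, it writes forever, and the long-run fraction of progress that survives the projection tends to $1-1/(\sqrt{2\pi}\,\theta)$. We also obtain the corresponding law for finite buffers and the exact worst-case threshold, and we show that a small step size freezes every persistently conflicting stream. Running the clock on intended writes removes the frozen phase and preserves the published forgetting bound.

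## 1 INTRODUCTION

A language model that reads an unbounded stream needs a memory that still accepts writes late in the stream. Gradient-descent memories store each chunk by taking a few optimization steps on a fixed-size state (Kuratov et al., 2026), and later steps can undo earlier ones. ParetoMem (Anonymous, 2026) limits this damage by keeping one *anchor* gradient per chunk and projecting new writes onto the directions that the anchors permit. Unlike earlier gradient surgery (Lopez-Paz & Ranzato, 2017; Yu et al., 2020), it grants each anchor a slack proportional to the path length travelled since the anchor was stored. We call this path length the **drift clock**.

The clock is part of a feedback loop. Tight constraints shorten the writes, short writes slow the clock, and a slow clock keeps the constraints tight. The existing analysis leaves this loop open. Theorem 6 of Anonymous (2026) identifies a frozen memory as the only way to lose all progress, but does not say when freezing occurs. Corollary 7(ii) there shows that every constraint expires, but assumes a positive lower bound on all future write lengths. *Does the drift clock keep running, and how much of each write survives when it does?*

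Results on random cones and random linear programs do not answer this question. They concern one optimization problem whose right-hand side is given in advance (Godland et al., 2022; Stojnic, 2024; Abdalla et al., 2026). Here the right-hand side is built from the solutions of all earlier problems, which used the same anchors. Moreover, on an infinite stream, exceptional configurations that could stop or restart the clock occur infinitely often.

We answer the question in three settings and then modify the rule.

1. For *arbitrary* streams with gradient norms bounded below, freezing is impossible exactly when $(1+\lambda\eta/G)^K\ge2$.
2. On every *persistently conflicting* stream, a writer that keeps anchors until they expire freezes almost surely once the step size is small enough.
3. For *isotropic* streams we determine the sharp threshold, the decay rate below it and the surviving progress above it. This is our main result.
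4. A one-line change to the clock rules out freezing at every step size.

## 2 BACKGROUND AND PROBLEM FORMALIZATION

**The write rule.** Chunk $t=1,2,\dots$ has a loss $\ell_t$ on $\mathbb R^P$ and receives $K$ write steps. At step $(t,k)$ the gradient at the current state is $g_{t,k}$, with $\|g_{t,k}\|\le G$. The anchor of the chunk is $\hat g_t=g_{t,1}$. Let $D_{t,k}(s)$ be the sum of $\eta\|u\|$ over the steps from $(s,1)$ up to, but excluding, $(t,k)$. With a buffer of $W\ge1$ anchors, the update is $M\leftarrow M-\eta u_{t,k}$, where

$$u_{t,k}=\arg\min_u\|u-g_{t,k}\|\quad\text{s.t.}\quad\langle u,\hat g_s\rangle\ge-\lambda D_{t,k}(s)\quad\text{for }\max(1,t-W)\le s<t.\tag{1}$$

This is Eq. (6) of Anonymous (2026) with a first-in-first-out buffer.

**Expiry.** An anchor *expires* once $\lambda D_{t,k}(s)\ge G\|\hat g_s\|$. Every write of norm at most $G$ then satisfies its constraint. Thus $W=\infty$ describes the writer that discards an anchor only when it has expired. If all writes had full length $G$, an anchor of norm $G$ would expire after $T_{\rm nom}$ chunks, where

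$$c=\frac{\lambda\eta}{G},\qquad T_{\rm nom}=\frac1{Kc},\qquad\theta=\frac{P^{3/2}}{T_{\rm nom}},\qquad\theta_c=\frac1{\sqrt{2\pi}}.\tag{2}$$

**What we measure.** The *length* of a write is $x_{t,k}=\|u_{t,k}\|/G$. Its *progress* is $\rho_{t,k}=\langle g_{t,k},u_{t,k}\rangle/G^2$. When $\|g_{t,k}\|=G$, progress is the fraction of the first-order loss decrease that survives the projection.

**Definition 1 (Freezing).** The memory *freezes* if $\sum_{t,k}x_{t,k}<\infty$.

## 3 WHEN THE DRIFT CLOCK STOPS

### 3.1 Freezing Is a Feedback Effect

Suppose each chunk directly opposes its predecessor. Its first write is limited by the distance the predecessor travelled, and each further write compounds that allowance by a factor $1+c$. The distance per chunk is therefore multiplied by at most $(1+c)^K-1$.

> **Takeaway 1 — The worst-case threshold is $(1+c)^K=2$ (Prop. 1).** At or above this value, no stream with gradient norms bounded below freezes the memory. Below it, two alternating chunks and one stored anchor suffice.

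The published calibration sets $Kc=\tau/W_0$ when the calibration writes are as long as its reference anchor. At the reported values $\tau=1/4$ and $W_0=4$, the alternating stream shrinks the writes more than fourteenfold per chunk. With a long buffer, exact opposition is unnecessary.

> **Takeaway 2 — Small steps freeze every persistently conflicting stream (Thm. 2).** Suppose that each direction is opposed by the next anchor with probability and margin bounded below. For $W=\infty$, fixed $\lambda$ and small $\eta$, the expected path length over the entire stream is $O(\eta)$. For finite $W$, the long-run mean write length is exponentially small in $W$.

Small $\eta$ at fixed $\lambda$ is also the regime in which Anonymous (2026, Prop. 5) proves an advantage over unconstrained writing.

### 3.2 The Sharp Threshold

A heuristic count locates the threshold for isotropic anchors. Take $G=1$, and suppose all recent writes have length $x$. An anchor of age $a$ has slack about $Kcax$. A write unrelated to it has overlap about $xZ/\sqrt P$ with it, where $Z$ is standard normal. The length $x$ cancels, so writing more slowly relieves no conflict. The number of binding constraints should be about

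$$\sum_{a\ge1}\Pr(Z>\theta a/P)\approx P\,\theta_c/\theta .$$

Generically at most $P$ constraints bind, so no steady state should exist when $\theta<\theta_c$. Appendix E proves this prediction by a different argument.

> **Takeaway 3 — Progress is linear in the protection horizon and vanishes at $\sqrt{2\pi}P^{3/2}$ (Thms. 3, 4).** For isotropic streams and $W=\infty$, the long-run progress converges, as $P\to\infty$ at fixed $\theta$, to
> $$\rho_*=\Big(1-\frac{\theta_c}{\theta}\Big)_+=\Big(1-\frac{T_{\rm nom}}{\sqrt{2\pi}\,P^{3/2}}\Big)_+ .$$
> If $\theta<\theta_c$, then at every sufficiently large fixed $P$ the memory almost surely freezes, and only finitely many anchors ever expire.

For a finite buffer with $W/P\to w$, the limit is $\big(1-\int_0^w\Pr(Z>\theta y)\,dy\big)_+$. As $\theta\to0$ this becomes $(1-w/2)_+$, which vanishes at the classical threshold of $2P$ random constraints (Wendel, 1962; Cover, 1965).

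### 3.3 Algorithmic Repair

The loop exists because a blocked write does not advance the clock. The **intended clock** advances by $\eta\|g_{t,k}\|$ in place of $\eta\|u_{t,k}\|$. It still bounds the true displacement, and it requires no extra storage.

> **Takeaway 4 — The intended clock has no frozen phase (Prop. 5).** It freezes on no stream with gradient norms bounded below, and it obeys the same windowed forgetting bound. For isotropic streams and $W=\infty$, its limiting progress $\rho_\dagger\in(0,1)$ solves
> $$\frac{\rho_\dagger}{1-\rho_\dagger}\sqrt{\frac3{1+2\rho_\dagger}}=\frac\theta{\theta_c}.\tag{3}$$

Table 1: Limiting progress, evaluated from the two formulas.

| $\theta/\theta_c$ | 1/2 | 1 | 2 |
|---|---|---|---|
| Drift clock | 0 | 0 | 0.500 |
| Intended clock | 0.263 | 0.442 | 0.635 |

The intended clock gains progress by granting more slack. The published forgetting bound already charges for all of that slack.

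## 4 CONCLUSION

A tolerance proportional to realized drift does not ensure that old constraints expire. On isotropic streams the outcome is decided by $\lambda\eta KP^{3/2}/G$. Below $1/\sqrt{2\pi}$ the memory freezes, and above that value its progress follows an explicit law. Measuring staleness by intended writes removes the transition.

## A NOTATIONS AND RELATED WORK

**Notations.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^P$. The variable $Z$ is standard normal, with density $\varphi$ and tail $\bar\Phi(y)=\Pr(Z>y)$. The sum, maximum and minimum of $x_{t,1},\dots,x_{t,K}$ are $X_t$, $\overline x_t$ and $\underline x_t$. Vector inequalities are coordinatewise, and $o(1)$ refers to $P\to\infty$.

**Gradient memory.** Rule (1), the notion of expiry and the forgetting argument reused in Proposition 5(ii) come from Anonymous (2026). Our results contradict neither Theorem 6 nor Corollary 7 of that paper. They show that the hypothesis of its Corollary 7(ii) cannot be dropped. Léger et al. (2026) study a different kind of collapse, a learned loss of rank in deep memories.

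**Random polyhedra.** At $\lambda=0$ the feasible set is a random cone, whose statistical dimension is analyzed by Godland et al. (2022). The function $\sqrt{s^2-F_\kappa(s)}$ used below appears in Stojnic's (2024) formula for the value of a Gaussian linear program. Related static problems are treated by Montanari et al. (2024), Bakhshi et al. (2024) and Abdalla et al. (2026). Lemma E.3 uses the known method of applying Gordon's comparison to a convex problem and to its dual, due to Stojnic and to Thrampoulidis et al. (2014). Our contribution is the analysis of the feedback process, with slacks that depend on the anchors, unboundedly many constraints, and infinite time at fixed dimension.

**Trapping.** The count in Section 3.2 resembles the isostatic condition in jamming (Franz & Parisi, 2015). Trapping transitions for other self-interacting processes are studied by Erschler et al. (2010). We use no results from either work.

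## B ALGORITHM

**Algorithm 1: writing chunk $t$.**

1. Compute $\hat g_t$ and start its clock at zero.
2. For $k=1,\dots,K$:
   - Compute $g_{t,k}$, solve (1), and set $M\leftarrow M-\eta u_{t,k}$.
   - Advance every clock by $\eta\|u_{t,k}\|$ (drift clock) or by $\eta\|g_{t,k}\|$ (intended clock).
3. Store $\hat g_t$ and retain the newest $W$ anchors.

## C STANDING SETUP AND DEFINITIONS

Except in Proposition 5(i)–(ii), the proofs measure gradients and writes in units of $G$. As in the source's analysis, the state is not projected onto a bounded set.

**Definition C.1 (Slack profile).** Put $z_s=-\sqrt P\,\hat g_s$. At step $(t,k)$ the constraints read $\langle z_{t-a},u\rangle\le b_a$ for $1\le a\le\min(W,t-1)$, where

$$b_a=\frac{\theta}{PK}\Big(\sum_{j=1}^aX_{t-j}+\sum_{i<k}x_{t,i}\Big).\tag{4}$$

The sequence $b_a$ is nondecreasing. For $a>n$, the difference $b_a-b_n$ depends only on the chunks before $t-n$. Both facts also hold for the intended clock.

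**Definition C.2 (Scalar functionals).** For $\kappa\in[0,\infty]^n$ let

$$A(\kappa)=\frac1P\sum_a\bar\Phi(\kappa_a),\qquad B(\kappa)=\frac1P\sum_a\mathbb E(Z-\kappa_a)_+^2,\qquad H=\frac{1-A}{\sqrt{1-B}},$$

with $H=0$ when $A\ge1$. Also let $F_\kappa(s)=\frac1P\sum_a\mathbb E(sZ-\kappa_a)_+^2=s^2B(\kappa/s)$.

A *reference profile* is a continuous nondecreasing function $h$ on $[0,\infty)$ with $\inf_{y>0}h(y)/y>0$. Define $A[h,w]$, $B[h,w]$ and $H[h,w]$ by replacing $\frac1P\sum_a$ with $\int_0^w dy$ and $\kappa_a$ with $h(y)$. If $n/P\to w\in[0,\infty]$, these are the limits of $A$, $B$ and $H$ at $\kappa_a=h(a/P)$, and also at $\kappa_a=h((a+1)/P)$. We will use

$$h_0(y)=\theta y,\qquad h_\gamma(y)=\theta(e^{\gamma y}-1)/\gamma\quad(\gamma>0).$$

**Definition C.3 (Rare chunks).** A random set of chunks, given for each $P$, is *rare* if for all large $P$ its upper density is almost surely at most $e^{-\Omega(P)}$. A finite union of rare sets is rare. So is the set of chunks within a distance polynomial in $P$ of a rare set.

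Let $\mathcal F_t$ be the history through chunk $t$. Suppose that events $E_t\in\mathcal F_t$ satisfy $\Pr(E_t\mid\mathcal F_{t-n-1})\le e^{-\Omega(P)}$ for all $t>n$, where $n$ may depend on $P$. Then $\{t:E_t\text{ occurs}\}$ is rare. This follows from the strong law for bounded martingale differences, applied on each residue class modulo $n+1$.

## D ASSUMPTIONS AND DESIGN RULES

Throughout, $\lambda,\eta>0$ and all write gradients have norm at most $G$.

**Assumption D.1 (Smoothness).** Every loss is $L$-smooth, and $\lambda\ge LG$.

This matches the source's recommended scale $\lambda=\Theta(LG)$, and it holds for every $\lambda$ when the losses are affine. The source's pseudocode also imposes the current chunk's own anchor. Under D.1 that constraint is automatic: if $D$ is its clock, then $\langle u,\hat g_t\rangle\ge\langle u,g_{t,k}\rangle-LGD\ge-\lambda D$ by Lemma E.1.

**Assumption D.2 (Persistent conflict).** There are $p,\delta\in(0,1]$ such that $\Pr(\langle\hat g_t,v\rangle\le-\delta G\mid\mathcal F_{t-1})\ge p$ for all $t$ and all unit vectors $v$.

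**Assumption D.3 (Isotropy).** Each $\hat g_t$ is uniform on the sphere of radius $G$ and independent of $\mathcal F_{t-1}$.

The basic example of D.1 and D.3 is the Hebbian loss $\ell_t(M)=-y_t\langle e_t,M\rangle$, with independent uniform unit keys $e_t$ and independent labels $y_t=\pm1$.

**Rule D.4 (Scaling).** In asymptotic statements $\theta>0$ is fixed, $P\to\infty$ and $W/P\to w\in[0,\infty]$. The other parameters, including $K$, may depend on $P$.

Under D.1 and D.4, in units of $G$,

$$\|g_{t,k}-\hat g_t\|\le LK\eta\le\theta P^{-3/2}=o(1).\tag{5}$$

## E TAKEAWAYS: FORMAL STATEMENTS AND PROOFS

### E.1 Preliminary lemmas

**Lemma E.1 (Projection).** Every write satisfies $\langle g,u\rangle\ge\|u\|^2$, and hence $\|u\|\le\|g\|$. For $t\ge2$,

$$x_{t,k}\ge\min\Big\{\|g_{t,k}\|,\ c\Big(X_{t-1}+\sum_{i<k}x_{t,i}\Big)\Big\}.$$

*Proof.* The first claim is the variational inequality for the projection, tested at the feasible point $0$. The feasible set contains the centered ball whose radius is the second entry of the minimum. The projection is either $g$ or a boundary point of the feasible set, which gives the second claim. □

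Under D.1, D.3 and D.4, this lemma and (5) give, for large $P$,

$$\underline x_t\ge\theta P^{-3/2}\,\underline x_{t-1}>0.\tag{6}$$

**Lemma E.2 (Monotonicity).**

(i) $B\le A$, and $H$ is continuous in $(A,B)$ and nondecreasing in each coordinate of $\kappa$.

(ii) Let $\omega\in[0,1]$ and $f(s)=\omega^2s^2-F_\kappa(s)$. Then $f'(s)=2s(\omega^2-A(\kappa/s))$. Wherever $f>0$, we have $(\sqrt f)'(s)\le H(\kappa/s)$, with equality if $\omega=1$ and $A(\kappa/s)<1$.

*Proof.* Put $m(y)=\mathbb E(Z-y)_+=\varphi(y)-y\bar\Phi(y)$. Then $\mathbb E(Z-y)_+^2=\bar\Phi(y)-y\,m(y)$, so $B\le A$. Hence $H\le\sqrt{(1-A)_+}$, which gives continuity at $A=1$. Where $A<1$,

$$P\,\frac{\partial\log H}{\partial\kappa_a}=\frac{\varphi(\kappa_a)}{1-A}-\frac{m(\kappa_a)}{1-B}\ge0,$$

because $m\le\varphi$ and $1-A\le1-B$. Increasing $\kappa$ preserves $A<1$. This proves (i).

Gaussian integration by parts gives $F_\kappa'(s)=2sA(\kappa/s)$. With $A$ and $B$ evaluated at $\kappa/s$,

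$$(\sqrt f)'=\frac{\omega^2-A}{\sqrt{\omega^2-B}}=\sqrt{\omega^2-B}-\frac{A-B}{\sqrt{\omega^2-B}}.$$

This is increasing in $\omega$, which proves (ii). □

For a closed convex set $S\ni0$ and a standard Gaussian vector $\xi$, define

$$\omega_S(s)=P^{-1/2}\,\mathbb E\max_{v\in S\cap s\mathbb B}\langle\xi,v\rangle .$$

We have $\omega_S(s)\le s$, and $\omega_S(s)\ge\omega_S(s')\ge(s'/s)\,\omega_S(s)$ for $s'\le s$. In particular, $\omega_S$ is 1-Lipschitz. For $S=\mathbb R^P$ it equals $(1-o(1))s$.

We use the following theorem (Gordon, 1988; Thrampoulidis et al., 2014, Thm. II.1(i)). Let the matrix $\Gamma$ and the vectors $\zeta,\xi$ have independent standard normal entries. For nonempty compact sets $T,U$, a continuous function $\psi$ and a real number $l$,

$$\Pr\Big(\min_{v\in T}\max_{\mu\in U}\,[\mu^\top\Gamma v+\psi(v,\mu)]<l\Big)\le2\Pr\Big(\min_{v\in T}\max_{\mu\in U}\,[\|v\|\langle\zeta,\mu\rangle+\|\mu\|\langle\xi,v\rangle+\psi(v,\mu)]\le l\Big).\tag{7}$$

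**Lemma E.3 (One Gaussian polyhedron).** Fix $\varepsilon>0$. Let $S\ni0$ be closed and convex, and let $s\in[0,2]$, $|y|\le3$ and $\kappa\in[0,\infty]^n$. Let $\Gamma$ have standard Gaussian rows $\Gamma_0,\dots,\Gamma_n$. Put $\beta=(-\sqrt P\,y,\kappa)$ and $d=(y_+^2+F_\kappa(s))^{1/2}$. The following hold with probability $1-e^{-\Omega(P)}$, with constants depending only on $\varepsilon$.

(a) If $d\ge\omega_S(s)+\varepsilon$, then no $v\in S$ of norm $s$ satisfies $\Gamma v\le\beta$.

(b) If $d\le\omega_S(s)-\varepsilon$, then some $v\in S\cap s\mathbb B$ satisfies $\Gamma v\le\beta$.

*Proof.* Delete the rows with $\kappa_a=\infty$. The function $\|(s\zeta-\beta)_+\|$ is 2-Lipschitz in $\zeta$, and its root mean square is $\sqrt P\,d+O(1)$. Gaussian concentration therefore gives, with probability $1-e^{-\Omega(P)}$,

$$\Big|\frac{\|(s\zeta-\beta)_+\|}{\sqrt P}-d\Big|\le\frac\varepsilon4,\qquad\Big|\max_{v\in S\cap s\mathbb B}\frac{\langle\pm\xi,v\rangle}{\sqrt P}-\omega_S(s)\Big|\le\frac\varepsilon4,\qquad\frac{|\zeta_0|}{\sqrt P}\le\frac\varepsilon8 .$$

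Let $U$ be the set of nonnegative unit vectors in $\mathbb R^{n+1}$.

(a) Let $T=\{v\in S:\|v\|=s\}$, which we may assume nonempty. A feasible point of $T$ forces $\min_T\max_U\mu^\top(\Gamma v-\beta)\le0$. On the event above, the corresponding value on the right of (7) is

$$\|(s\zeta-\beta)_+\|+\min_T\langle\xi,v\rangle\ge\varepsilon\sqrt P/2 .$$

Apply (7) with $l=1$.

(b) If $S\cap s\mathbb B$ has no feasible point, strict separation gives $\min_U\max_{S\cap s\mathbb B}\mu^\top(\beta-\Gamma v)<0$. Apply (7) to $-\Gamma^\top$ with $l=0$. The comparison value is

$$\min_{\mu\in U}\max_{v\in S\cap s\mathbb B}\,[\langle\xi,v\rangle-\langle\mu,\|v\|\zeta-\beta\rangle].$$

Choose $v$ to maximize $\langle\xi,v\rangle$. Since $\kappa\ge0$ and $\|v\|\le s\le2$, we have $\|(\|v\|\zeta-\beta)_+\|\le\|(s\zeta-\beta)_+\|+2|\zeta_0|$. The comparison value is therefore at least $\varepsilon\sqrt P/4$. □

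The writer's slacks depend on its anchors, so we need a version that is uniform in $\kappa$. Call $\kappa\in[0,\infty)^n$ *$\Lambda$-admissible* if it is nondecreasing and $\kappa_a\ge a/(\Lambda P)-1$ for all $a$. A *chain* is a family of closed convex sets containing $0$ that is totally ordered by inclusion.

**Lemma E.4 (All profiles at once).** Fix $\Lambda\ge1$ and $\delta>0$. Let $n\le P^2$, and let $\mathcal S$ be a deterministic chain. Let $g,z_1/\sqrt P,\dots,z_n/\sqrt P$ be independent uniform unit vectors, and put $Q(\kappa)=\{v:\langle z_a,v\rangle\le\kappa_a\text{ for }a\le n\}$. With probability $1-e^{-\Omega(P)}$, the following hold for all $S\in\mathcal S$, all $s\in[0,2]$ and all $\Lambda$-admissible $\kappa$.

**(U)** Every $v\in S\cap Q(\kappa)$ of norm $s$ satisfies $\langle g,v\rangle_+^2\le\omega_S(s)^2-F_\kappa(s)+\delta$.

**(L)** Some $v\in S\cap Q(\kappa)\cap s\mathbb B$ satisfies $\langle g,v\rangle\ge\big(\omega_S(s)^2-F_\kappa(s)-\delta\big)_+^{1/2}$.

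The constants depend only on $\Lambda$ and $\delta$.

*Proof.* Let $\varepsilon$ be small in terms of $\Lambda$ and $\delta$.

*Step 1 (bracketing profiles).* We construct a list of pairs $\kappa^-\le\kappa^+$ whose length is bounded independently of $P$. Every $2\Lambda$-admissible profile will lie between some pair with $F_{\kappa^-}-F_{\kappa^+}\le\varepsilon$ on $[0,2]$.

Take $R\ge2\Lambda+1$ and $\nu>0$. Split the indices $a\le RP$ into consecutive blocks of length $\lceil\nu P\rceil$, with the last possibly shorter.

- On each block, let $\kappa^-$ be the profile's first entry, truncated at $R$ and rounded down to $\nu\mathbb Z$.
- On each block, let $\kappa^+$ be its last entry rounded up to $\nu\mathbb Z$, or $\infty$ if that entry exceeds $R$.
- For $a>RP$, put $\kappa_a^-=a/(2\Lambda P)-1$ and $\kappa_a^+=\infty$.

For $s\le2$, the function $e_s(y)=\mathbb E(sZ-y)_+^2$ is nonincreasing, 2-Lipschitz and at most $2$ on $y\ge0$. The variation within blocks telescopes, and contributes at most $4\nu$ to $F_{\kappa^-}-F_{\kappa^+}$. Rounding contributes at most $4R\nu$, and truncation at most $2Re_2(R)$. The remaining indices contribute at most $\int_{R-1}^\infty e_2(y/(2\Lambda)-1)\,dy$. Choose $R$ large and then $\nu$ small.

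*Step 2 (bracketing the chain).* Group the members of $\mathcal S$ by the values $\lfloor\omega_S(s')/\varepsilon\rfloor$ for $s'\in\varepsilon\mathbb Z\cap[0,2]$. There are boundedly many groups. For each group, let $S^-$ be its intersection and $S^+$ the closure of its union. Inside $s'\mathbb B$ these are Hausdorff limits of nested members of the group. Hence $\omega_{S^+}(s')-\omega_{S^-}(s')\le\varepsilon$.

*Step 3 (union bound).* Write $z_a=\sqrt P\,\Gamma_a/\|\Gamma_a\|$ and $g=-\Gamma_0/\|\Gamma_0\|$. With probability $1-e^{-\Omega(P)}$, all the ratios $\|\Gamma_a\|/\sqrt P$ lie in $[1-\varepsilon,1+\varepsilon]$, and Lemma E.3 holds for all listed $S^\pm,\kappa^\pm$ and all $s',y\in\varepsilon\mathbb Z$ in its range.

Let $\kappa$ be $\Lambda$-admissible. The profiles $(1\pm\varepsilon)\kappa$ are $2\Lambda$-admissible. Take the upper bracket $\kappa^+$ of $(1+\varepsilon)\kappa$ and the lower bracket $\kappa^-$ of $(1-\varepsilon)\kappa$. Round $s$ down to $s'\in\varepsilon\mathbb Z$. Admissibility bounds $F_\kappa'$ on $[0,4]$, and $F_{\alpha\kappa}(s)=\alpha^2F_\kappa(s/\alpha)$. Therefore

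$$F_{\kappa^\pm}(s')=F_\kappa(s)+O_\Lambda(\varepsilon),\qquad\omega_{S^\pm}(s')=\omega_S(s)+O(\varepsilon).$$

*Step 4 (conclusion).* For (U), shrink $v$ to a vector $v'$ of norm $s'$. Then $v'\in S^+$ and $\langle\Gamma_a,v'\rangle\le\kappa_a^+$ for $a\ge1$. Round $-\langle\Gamma_0,v'\rangle/\sqrt P$ down to $y\in\varepsilon\mathbb Z$, so that $y=\langle g,v\rangle+O(\varepsilon)$. Lemma E.3(a) forces $(y_+^2+F_{\kappa^+}(s'))^{1/2}<\omega_{S^+}(s')+\varepsilon$. Squaring gives (U).

For (L), take $v=0$ if $\omega_S(s)^2-F_\kappa(s)\le\delta$. Otherwise choose $y\in\varepsilon\mathbb Z$ within $\varepsilon$ of $(\omega_S(s)^2-F_\kappa(s)-\delta/2)^{1/2}$. Lemma E.3(b) applies to $S^-,s',y,\kappa^-$. It gives $v\in S\cap Q(\kappa)\cap s\mathbb B$ with $\langle g,v\rangle\ge y-2\varepsilon$, which proves (L). □

**Lemma E.5 (Look-back time).** Assume D.3, and extend the i.i.d. sequence $(z_s)$ to all integers $s$. Let $N_t$ be the least $n$ such that every unit vector $v$ has $\langle z_{t-a},v\rangle\ge1$ for some $1\le a\le n$. There is an absolute constant $C_0$ such that, for large $P$,

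$$\Pr(N_t>n)\le e^{-n/1000}\qquad(n\ge C_0P).$$

In particular, $\mathbb EN_t^2=O(P^2)$. If $N_t\le\min(W,t-1)$, then $x_{t,k}\le b_{N_t}$.

*Proof.* For large $P$, each half-space $\{z:\langle z,v\rangle\ge1\}$ has probability above $1/10$, since that probability tends to $\bar\Phi(1)$. Half-spaces have VC dimension $P+1$. By the inequality of Vapnik & Chervonenkis (1971), the probability that some empirical frequency is wrong by more than $1/10$ is at most $4(2en/(P+1))^{P+1}e^{-n/800}$. This gives the tail bound. For the last claim, apply the definition of $N_t$ to the direction of the write. □

### E.2 Proof of Takeaway 1: the worst-case threshold

**Proposition 1.** *Let $q=(1+c)^K-1$, and let $e$ be a unit vector.*

(i) *If $q\ge1$ and all write gradients have norm at least $\sigma G$, then $X_t\ge\sigma$ for all $t$, for every $P$ and $W$.*

(ii) *If $q<1$, the losses $\ell_t(M)=(-1)^tG\langle e,M\rangle$ give $X_t\le Kq^{t-1}$ for every $W\ge1$.*

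(iii) *Replace the signs in (ii) by independent fair signs, and let $W=\infty$. The memory almost surely freezes if $(1+c)^K<(1+\sqrt5)/2$. Otherwise it almost surely does not.*

*Proof.* The recursion $y_k=c(d+\sum_{i<k}y_i)$ has $\sum_{k\le K}y_k=qd$.

(i) If some write of chunk $t$ has length at least $\sigma$, then $X_t\ge\sigma$. Otherwise Lemma E.1 and the recursion give $X_t\ge qX_{t-1}$. Induct from $X_1\ge\sigma$.

(ii) Each write is a nonnegative multiple of its gradient. The preceding anchor forces $x_{t,k}\le c(X_{t-1}+\sum_{i<k}x_{t,i})$. Hence $X_t\le qX_{t-1}$.

(iii) After the first sign change, let $d_t=X_s+\dots+X_{t-1}>0$, where $s<t$ is the latest chunk whose sign differs from that of chunk $t$. Its constraint is the tightest, so $x_{t,k}=\min\{1,c(d_t+\sum_{i<k}x_{t,i})\}$. Thus $X_t\le qd_t$, with equality if $X_t<1$.

We have $d_{t+1}=X_t$ after a sign change, and $d_{t+1}=d_t+X_t$ otherwise. So $d_{t+1}\le\chi_td_t$, with equality if $X_t<1$, where the $\chi_t$ are i.i.d. uniform on $\{q,1+q\}$. If $q(1+q)<1$, the strong law gives exponential decay.

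If $q(1+q)\ge1$, the random walk $\sum\log\chi_t$ is almost surely unbounded above. On the event $X_t\to0$ the equalities eventually hold, so $X_t=qd_t$ would be unbounded. That event therefore has probability zero. Finally, $q(1+q)<1$ is equivalent to $1+q<(1+\sqrt5)/2$. □

Part (ii) also holds with the source's moving-average constraint, which only shrinks the feasible interval along $e$.

### E.3 Proof of Takeaway 2: freezing under persistent conflict

**Theorem 2.** *Assume D.2, and let $n_0=\lceil(P/p)\log(10/\delta)\rceil$. If $Kc\,n_0\le\delta/11$, then for every $T$,*

$$\mathbb E\sum_{t\le T}X_t\le Kn_0\big(4+72\,T\,(2/3)^{W/n_0}\big).$$

*In particular, for $W=\infty$ the expected total path length is at most $4\eta GKn_0$. The same bounds hold for any solver that returns feasible writes of norm at most $G$.*

*Proof.* Take a $\delta/2$-net of the unit sphere with at most $(5/\delta)^P$ points. Divide the stream into epochs. An epoch ends as soon as every net point $v$ has $\langle\hat g_s,v\rangle\le-\delta$ for some chunk $s$ of that epoch. Let $n_j$ be the number of chunks in epoch $j$, and let $V_j$ be the sum of their $X_t$.

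Given the earlier epochs, for each integer $i\ge1$,

$$\Pr(n_j>in_0)\le(5/\delta)^Pe^{-pin_0}\le2^{-i}.$$

So $n_j$ is conditionally dominated by $n_0\chi$, where $\Pr(\chi=i)=2^{-i}$.

Every unit vector has inner product at most $-\delta/2$ with some anchor of epoch $j$. If $n_j+n_{j+1}\le W$, these anchors remain in the buffer throughout epoch $j+1$. Each write in that epoch then has length at most $2c/\delta$ times the sum of the lengths since epoch $j$ began. Therefore

$$V_{j+1}\le\big((1+2c/\delta)^{Kn_{j+1}}-1\big)V_j+Kn_{j+1}\mathbf 1\{n_j+n_{j+1}>W\}.$$

We have $(1+2c/\delta)^{Kn_0}\le e^{2/11}<6/5$ and $\mathbb E(6/5)^\chi=3/2$. The indicator is at most $(3/2)^{(n_j+n_{j+1}-W)/n_0}$. Since $\mathbb E(3/2)^\chi=3$ and $\mathbb E[\chi(3/2)^\chi]=12$,

$$\mathbb EV_{j+1}\le\tfrac12\mathbb EV_j+36Kn_0(2/3)^{W/n_0}.$$

Also $\mathbb EV_1\le2Kn_0$. The first $T$ chunks lie in the first $T$ epochs, so summing proves the claim. □

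### E.4 Proof of Takeaway 3, part I: two barriers

Assume D.1, D.3 and D.4. The next two lemmas hold for either clock. For $r>0$, the vector $v^*=u_{t,k}/r$ maximizes

$$J(v)=\langle g_{t,k},v\rangle-\tfrac r2\|v\|^2$$

subject to the constraints with profile $\kappa=b/r$. By (5), replacing $g_{t,k}$ with $\hat g_t$ changes $J$ by $o(1)$ on $2\mathbb B$. We apply Lemma E.4 to $\hat g_t$ and $z_{t-1},\dots,z_{t-n}$. By Definition C.3, the chunks at which it fails are rare.

**Lemma E.6 (Lower barrier).** Let $h$ be a reference profile, and let $0<r_1<H[h,w]$. Outside a rare set of chunks, the following holds for all $k$ and all $r\in(0,r_1]$: if $b_a\ge r\,h(a/P)$ for all $a\le\min(W,P^2)$, then $x_{t,k}>r$.

*Proof.* Choose $s_1\in(1,2]$ and $\sigma>0$ with $H[h/s_1,w]\ge r_1s_1+2\sigma$. Use Lemma E.4 with $n=\min(W,P^2)$, $S=\mathbb R^P$ and $4\sqrt\delta=\sigma(s_1-1)$. Take $\Lambda$ with $h(y)\ge y/\Lambda$, so that $\kappa=(b_a/r)_{a\le n}$ is admissible. Any older constraint has $b_a/r\ge h(P)\ge2\sqrt P$, and so holds throughout $2\mathbb B$.

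For large $P$, Lemma E.2(i) gives $H(\kappa/s)\ge rs+\sigma$ on $(0,s_1]$. By Lemma E.2(ii), the function

$$j(s)=\sqrt{s^2-F_\kappa(s)}-rs^2/2$$

has derivative at least $\sigma$ on that interval. By (U), every feasible $v\in\mathbb B$ has $J(v)\le j(1)+\sqrt\delta+o(1)$. By (L), some feasible point has $J\ge j(s_1)-\sqrt\delta-o(1)$. Since $j(s_1)-j(1)\ge4\sqrt\delta$, the maximizer lies outside $\mathbb B$. □

The upper barrier cannot ignore old constraints, because adding a constraint can increase the norm of a projection. We place all old constraints in one convex set and use Lemma E.2(ii), which holds whatever the width of that set.

**Lemma E.7 (Upper barrier).** Let $h$ be a reference profile. Suppose that either

- (I) $r_2>H[h,w]$, or
- (II) $r_2=0$ and $A[h,w]>1$.

Outside a rare set of chunks, the following holds for all $k$ and all positive $r\ge r_2$: if $b_a\le r\,h((a+1)/P)$ for all buffered ages $a$, then $x_{t,k}<r$.

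*Proof. Step 1 (constants).* By continuity, choose $\Lambda\ge C_0+1$, $s_0=1-\varepsilon\in(0,1)$ and $\sigma>0$ so that, with $w'=\min(w,\Lambda)$,

$$\text{(I)}\quad H[h/s_0,w']\le r_2s_0-2\sigma,\qquad\text{or}\qquad\text{(II)}\quad A[h/s_0,w']\ge1+2\sigma .$$

Let $n=\min(W,\lfloor\Lambda P\rfloor)$ and $\kappa=(b_a/r)_{a\le n}$. Every positive multiple of $\kappa$ is $\Lambda$-admissible. For large $P$ and all $s\in[s_0,1]$, monotonicity gives $H(\kappa/s)\le r_2s_0-\sigma$ in case (I), and $A(\kappa/s)\ge1+\sigma$ in case (II). Fix $\delta\in(0,1)$ with $4\sqrt\delta\le\sigma\varepsilon$.

*Step 2 (the old constraints).* If $W=n$, put $S=\mathbb R^P$. Otherwise discard the rare chunks with $N_t>n$. Lemma E.5 then gives $x_{t,k}\le b_n$, so we may assume $b_n\ge r$. Thus $\alpha=b_n/r$ lies in $[1,h(\Lambda+1)]$. The constraints of age above $n$ say that $v\in S:=\alpha S_{b_n}$, where

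$$S_\Delta=\{v:\langle z_{t-a},v\rangle\le1+(b_a-b_n)/\Delta\ \text{ for all buffered }a>n\},\qquad\Delta>0 .$$

The family $(S_\Delta)$ is a chain determined by $\mathcal F_{t-n-1}$. It is independent of $\hat g_{t-n},\dots,\hat g_t$, so Lemma E.4 applies conditionally. Use it with accuracy $\delta/(1+h(\Lambda+1))^2$, profile $\kappa/\alpha$ and radius $s/\alpha$, and then rescale by $\alpha$. In either case, outside a rare set, (U) and (L) hold for $S$ and $\kappa$ with accuracy $\delta$.

*Step 3 (two radii).* Put $\omega=\omega_S(1)\le1$ and $f(s)=\omega^2s^2-F_\kappa(s)$. Since $\omega_S(s_0)\ge s_0\omega$, (L) gives a feasible $v_0\in s_0\mathbb B$ with $\langle\hat g_t,v_0\rangle\ge(f(s_0)-\delta)_+^{1/2}$.

Suppose $\|v^*\|\ge1$. The segment from $v_0$ to $v^*$ contains a feasible unit vector $v_1$, and concavity gives $J(v_1)\ge J(v_0)$. Apply (U) to $v_1$, and use $(1-s_0^2)/2\ge s_0\varepsilon$. We obtain $f(1)+\delta\ge0$ and

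$$\sqrt{f(1)+\delta}\ \ge\ \sqrt{(f(s_0)-\delta)_+}+rs_0\varepsilon-o(1).\tag{8}$$

In case (I), integrate Lemma E.2(ii) over the last interval in $[s_0,1]$ on which $f>0$. This gives

$$\sqrt{f(1)_+}\le\sqrt{f(s_0)_+}+\varepsilon(r_2s_0-\sigma),$$

which also holds trivially if $f(1)\le0$. With (8), it yields $\sigma\varepsilon\le2\sqrt\delta+o(1)$, a contradiction.

In case (II), $f'(s)\le-2\sigma s$ on $[s_0,1]$, so $f(1)\le f(s_0)-\sigma\varepsilon$. The numbers $f(s_0)-\delta$ and $f(1)+\delta$ then lie in $[0,1]$, and the first exceeds the second by at least $\sigma\varepsilon/2$. Their square roots differ by at least $\sigma\varepsilon/4$, which again contradicts (8). □

### E.5 Proof of Takeaway 3, part II: the progress law

**Theorem 3.** *Assume D.1, D.3 and D.4. Let*

$$r_*=H[h_0,w],\qquad\rho_*=\Big(1-\int_0^w\bar\Phi(\theta y)\,dy\Big)_+ .$$

*For every $\varepsilon>0$, the chunks that contain a step with $|x_{t,k}-r_*|>\varepsilon$ or $|\rho_{t,k}-\rho_*|>\varepsilon$ are rare. For $w=\infty$, we have $\rho_*=(1-\theta_c/\theta)_+$ and $r_*=\rho_*\sqrt{3/(1+2\rho_*)}$.*

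*Proof. Step 1 (upper bound on length).* For $\gamma>0$, define $Y_0=1$ and $Y_t=\max(e^{-\gamma/P}Y_{t-1},\overline x_t)\le1$. Suppose that $r\ge e^{-\gamma/P}Y_{t-1}$ and that the earlier writes of chunk $t$ have length at most $r$. Then $\overline x_{t-j}\le re^{\gamma j/P}$ for $j\ge1$, so (4) gives

$$b_a\le\frac{r\theta}P\sum_{j=0}^ae^{\gamma j/P}\le r\,h_\gamma\big((a+1)/P\big).\tag{9}$$

There is nothing to prove if $r_*=1$. Otherwise fix $r_2\in(r_*,1)$, and choose $\gamma$ so small that $H[h_\gamma,w]<r_2$. By (9), Lemma E.7 and induction on $k$,

$$Y_t\le\max(r_2,e^{-\gamma/P}Y_{t-1})$$

outside a rare set. So $\overline x_t>r_2$ is possible only within $\lceil(P/\gamma)\log(1/r_2)\rceil$ chunks of that set or of the start. Such chunks are rare.

*Step 2 (lower bound on length).* Suppose $r_*>0$. Fix $r_1\in(0,r_*)$, and choose $\sigma>0$ with $H[h_0/(1+\sigma),w]>r_1$. Use Lemma E.6 with this profile. Divide the stream into blocks of $P^2$ chunks, and call a block *good* if it avoids the rare set of that lemma. Let $m_j>0$ be the minimum of $r_1$ and all write lengths in block $j$.

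Suppose block $j+1$ is good, and put $r=\min(r_1,(1+\sigma)m_j)\ge m_j$. As long as its writes have length at least $m_j$, equation (4) gives $b_a\ge m_j\theta a/P\ge r\,h_0(a/P)/(1+\sigma)$ for $a\le\min(W,P^2)$. The next write then has length above $r$. By induction, $m_{j+1}\ge r$.

Put $\Psi_j=\log(r_1/m_j)\ge0$. We have shown that $\Psi_{j+1}\le(\Psi_j-\log(1+\sigma))_+$ when block $j+1$ is good. For any block, (6) gives $\Psi_{j+1}\le\Psi_j+P^3$. Summing over $2\le j\le J$,

$$\log(1+\sigma)\cdot\#\{j\text{ good}:\Psi_j>0\}\le\Psi_1+P^3\,\#\{j\text{ not good}\}.$$

Hence the chunks with $\underline x_t<r_1$ are rare.

*Step 3 (progress).* If $r_*=0$, use $0\le\rho_{t,k}\le x_{t,k}$. Otherwise fix $0<r_1<r_*<r_2$. Outside a rare set, all writes in chunks $t-P^2,\dots,t$ have length in $[r_1,r_2]$. Put $x=x_{t,k}$ and $\kappa=(b_a/x)_{a\le\min(W,P^2)}$. Then

$$(r_1/r_2)\,h_0(a/P)\le\kappa_a\le(r_2/r_1)\,h_0\big((a+1)/P\big),$$

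and the older constraints, divided by $x$, hold throughout $\mathbb B$.

The unit vector $u_{t,k}/x$ maximizes $J$ with $r=x$. It therefore maximizes $\langle g_{t,k},\cdot\rangle$ over the feasible part of $\mathbb B$. Applying (U) and (L) with $S=\mathbb R^P$ and $s=1$ gives, outside a further rare set,

$$\rho_{t,k}/x=\sqrt{(1-B(\kappa))_+}+O(\sqrt\delta)+o(1).$$

Taking $r_1,r_2$ close to $r_*$ and $\delta$ small makes $\rho_{t,k}$ arbitrarily close to $r_*\sqrt{1-B[h_0,w]}=1-A[h_0,w]$.

Finally, $A[h_0,\infty]=\mathbb EZ_+/\theta=\theta_c/\theta$ and $B[h_0,\infty]=\mathbb EZ_+^3/(3\theta)=2\theta_c/(3\theta)$. These give the formulas for $w=\infty$. □

### E.6 Proof of Takeaway 3, part III: permanent freezing

Theorem 3 allows exceptional chunks to restart the memory. We now show that, with $W=\infty$, they do not.

**Theorem 4.** *Assume D.1, D.3 and D.4, with $W=\infty$.*

(i) *If $\theta>\theta_c$, then for all large $P$, almost surely, the memory does not freeze and every anchor expires.*

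(ii) *If $\theta<\theta_c$, let $\gamma_*>0$ be the unique solution of*

$$\int_0^\infty\frac{\bar\Phi(z)}{\theta+\gamma_*z}\,dz=1 .$$

*For every $\varepsilon>0$ and all large $P$, almost surely,*

$$e^{-(\gamma_*+\varepsilon)t/P}\le x_{t,k}\le e^{-(\gamma_*-\varepsilon)t/P}\qquad\text{for all large }t\text{ and all }k .$$

*In particular, the memory freezes and only finitely many anchors ever expire.*

*Proof.* Part (i) follows from Theorem 3, since $r_*>0$.

For (ii), the substitution $z=h_\gamma(y)$ gives $A[h_\gamma,\infty]=\int_0^\infty\bar\Phi(z)(\theta+\gamma z)^{-1}dz$. This decreases continuously and strictly from $\theta_c/\theta>1$ to $0$. So $\gamma_*$ is well defined.

*Step 1 (ordinary chunks).* Fix $\gamma\in(0,\gamma_*)$, and define $Y_t$ as in the proof of Theorem 3. By (9) and case (II) of Lemma E.7, we have $Y_t=e^{-\gamma/P}Y_{t-1}$ outside a rare set $\mathcal R$.

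*Step 2 (exceptional chunks).* By Lemma E.5 and Borel–Cantelli, almost surely $N_t<t$ for all large $t$. For such $t$, Lemma E.5 and (4) give $\overline x_t\le\frac\theta P\sum_{a=0}^{N_t}\overline x_{t-a}$. When $P\ge2\theta$, it follows that

$$\overline x_t\le\frac{2\theta}P\sum_{a=1}^{N_t}\overline x_{t-a}\le\frac{2\theta N_t}P\,e^{\gamma N_t/P}e^{-\gamma/P}Y_{t-1}\le e^{(2\theta+\gamma)N_t/P}e^{-\gamma/P}Y_{t-1}.$$

Combining this with Step 1, for all large $t$,

$$P\log(Y_t/Y_{t-1})\le-\gamma+(2\theta+\gamma)N_t\mathbf 1\{t\in\mathcal R\}.$$

*Step 3 (averaging).* The sequence $(N_t)$ is stationary and ergodic. By Cauchy–Schwarz and Birkhoff's theorem, almost surely,

$$\limsup_{t\to\infty}\frac Pt\log Y_t\le-\gamma+(2\theta+\gamma)\sqrt{e^{-\Omega(P)}\,\mathbb EN_1^2}=-\gamma+o(1).$$

Taking $\gamma>\gamma_*-\varepsilon$ proves the upper bound.

*Step 4 (lower bound).* Fix $\gamma\in(\gamma_*,\gamma_*+\varepsilon)$, so that $H[h_\gamma,\infty]>0$. Let $\underline Y_0=H[h_\gamma,\infty]/2$ and $\underline Y_t=\min(e^{-\gamma/P}\underline Y_{t-1},\underline x_t)$. With $r=e^{-\gamma/P}\underline Y_{t-1}$, equation (4) gives

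$$b_a\ge\frac{r\theta}P\sum_{j=1}^ae^{\gamma j/P}\ge r\,h_\gamma(a/P).$$

Lemma E.6 yields $\underline Y_t=e^{-\gamma/P}\underline Y_{t-1}$ outside a rare set. On that set, (6) gives $\underline Y_t\ge\theta P^{-3/2}\underline Y_{t-1}$ for $t\ge2$. Hence $\liminf_t(P/t)\log\underline Y_t\ge-\gamma-o(1)$, which proves the lower bound.

Finally, anchor $s$ can expire only if $c\sum_{t\ge s}X_t\ge1$. The series converges, so this fails for all large $s$. □

### E.7 Proof of Takeaway 4: the intended clock

**Proposition 5.** *Run Algorithm 1 with the intended clock.*

(i) *For $t\ge2$, we have $\|u_{t,k}\|\ge\min\{\|g_{t,k}\|,\ c\sum_i\|g_{t-1,i}\|\}$.*

(ii) *Under D.1, over the $m\le KW$ steps that follow step $(s,1)$, the loss $\ell_s$ increases by at most*

$$\tfrac12(\lambda+LG)G\eta^2m(m+1)+\tfrac12LG^2\eta^2m .$$

*This is no larger than the bound in Eq. (16) of Anonymous (2026).*

(iii) *Assume D.1, D.3 and D.4, with $w=\infty$, and let $\rho_\dagger$ solve (3). For every $\varepsilon>0$, the chunks that contain a step with $|\rho_{t,k}-\rho_\dagger|>\varepsilon$ are rare.*

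*Proof.* (i) The feasible set contains the centered ball of radius $c\sum_i\|g_{t-1,i}\|$. Argue as in Lemma E.1.

(ii) At the $j$-th of these steps, both the clock of anchor $s$ and the displacement since that anchor was taken are at most $j\eta G$. The constraint and smoothness give $-\langle\nabla\ell_s(M),u\rangle\le(\lambda+LG)j\eta G$. The step therefore raises $\ell_s$ by at most $(\lambda+LG)jG\eta^2+LG^2\eta^2/2$. Sum over $j$.

(iii) By (5), the profile now satisfies

$$(1-o(1))\,h_0(a/P)\le b_a\le h_0\big((a+1)/P\big).$$

The map $r\mapsto H[h_0/r,\infty]$ is continuous, nonincreasing and below $1$, and it tends to $1$ as $r\downarrow0$. It therefore has a unique fixed point $r_\dagger\in(0,1)$.

For $r<r_\dagger$, apply Lemma E.6 with $h=(1-\sigma)h_0/r$ and small $\sigma$. For $r>r_\dagger$, apply Lemma E.7 with $h=h_0/r$. Outside a rare set, the write lengths are then arbitrarily close to $r_\dagger$. Step 3 of the proof of Theorem 3, with the profile $h_0/r_\dagger$, gives the limiting progress

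$$\rho_\dagger=1-r_\dagger\theta_c/\theta,\qquad\text{where}\qquad r_\dagger=\rho_\dagger\sqrt{3/(1+2\rho_\dagger)}.$$

Eliminating $r_\dagger$ gives (3). Its left side increases from $0$ to $\infty$ on $(0,1)$, so the solution is unique. □

## F LIMITATIONS AND FUTURE WORK

**Buffer size.** The isotropic transition concerns long buffers. For a fixed buffer such as $W=4$ or $8$, Theorem 3 gives limiting progress $1$. We therefore do not claim that the experiments of Anonymous (2026) freeze. Proposition 1 does apply at those buffer sizes. If all gradients lie in a fixed subspace, $P$ can be replaced by its dimension.

**Model and solver.** The sharp constants are proved for isotropic anchors and the exact projection, without the moving-average summary of evicted anchors. That summary plays no role when $W=\infty$. Sharp thresholds for anisotropic gradients and for the approximate cyclic solver remain open. We report no experiments.

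**The critical point.** At $\theta=\theta_c$ the limiting progress is zero, but we do not determine whether the total path length is finite. We also do not estimate the width of the critical window or how large $P$ must be.
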